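\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{con}[thm]{Conjecture}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf A Sharp Product Inequality for Degenerate Gaussian Vectors with Large Exponents and Correlation Norm at Most $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Gaussian product inequality is strict for linearly dependent random variables. We determine its best constant when the correlation matrix has rank $d$ and operator norm at most $3/2$, and the common even exponent is large. For such a centered Gaussian vector $(X_1,\dots,X_n)$ and $m\ge m_0(n)$,
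$$
E\Big[\prod_{j=1}^nX_j^{2m}\Big]\ge\Big(\frac{(3m)!\,m!}{((2m)!)^2}\Big)^{n-d}\prod_{j=1}^nE[X_j^{2m}].
$$
Equality holds exactly when the vector splits into independent single variables and $n-d$ equilateral triples. The main step is a sharp polarization inequality for $n$ unit vectors in $\mathbb{R}^d$, valid for all $n$ and $d$ under the same norm condition. We also prove, for all parameters, a combinatorial inequality that Russell and Sun conjectured for the degenerate three-dimensional case.
\end{abstract}

\section{Introduction}

Among Gaussian vectors with given variances, independence makes products smallest. This is the content of the Gaussian product inequality (GPI): for every centered Gaussian vector $(X_1,\dots,X_n)$ and $m\in\mathbb{N}$,
\begin{equation}\label{gpi}
E\Big[\prod_{j=1}^nX_j^{2m}\Big]\ge\prod_{j=1}^nE[X_j^{2m}].
\end{equation}
Letting $m\to\infty$ gives the real polarization inequality conjectured by Ben\'{\i}tez et al.\ \cite{BST}: for unit vectors $v_1,\dots,v_n\in\mathbb{R}^d$,
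\begin{equation}\label{pol}
\max_{|u|=1}\prod_{j=1}^n|\langle v_j,u\rangle|\ge n^{-n/2}.
\end{equation}

Frenkel \cite{Fr} conjectured (\ref{gpi}) and proved it for $m=1$. Three-dimensional cases with unequal exponents were treated by Russell and Sun \cite{RS,RS2}, and Herry et al.\ \cite{HMP} settled dimension three for all even exponents. In 2026, Mart\'{\i}nez and Ortega-Moreno \cite{MO} proved (\ref{pol}), and Ouimet and Greaves \cite{OG} proved the GPI in all dimensions and for all positive exponents. Equality requires orthogonality in both results, so neither is sharp for linearly dependent vectors. In that case the best constant in (\ref{pol}) is known for $d=2$ (see \cite{AR}). We know of no earlier sharp result for $n>d\ge3$.

The dependent case is at the center of \cite{RS}. It is shown there (\cite[Corollary 2.2]{RS}) that the GPI for even exponents, with its equality case, is equivalent to strict inequality for degenerate vectors, and three variables in a plane are then studied in detail. This suggests a quantitative question: how much larger does each linear relation make the product moment? We propose that three variables in a plane give the answer in every dimension. Put
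$$
T=\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&-\frac12\\-\frac12&-\frac12&1\end{pmatrix},\qquad C_m=\frac{(3m)!\,m!}{((2m)!)^2}.
$$
Call a correlation matrix, or a family of unit vectors with that Gram matrix, {\it equilateral} if, after reordering and changing signs of the variables, it is a direct sum of copies of $T$ and an identity matrix. Either part may be absent.

\begin{con}\label{con}
Let $m\in\mathbb{N}$. If a centered Gaussian vector $(X_1,\dots,X_n)$ has a correlation matrix $R$ of rank $d$, then
\begin{equation}\label{main}
E\Big[\prod_{j=1}^nX_j^{2m}\Big]\ge C_m^{\,n-d}\prod_{j=1}^nE[X_j^{2m}].
\end{equation}
\end{con}

Equilateral matrices give equality in (\ref{main}). They exist whenever $d\le n\le 3d/2$, and their operator norm is at most $3/2$. We prove Conjecture \ref{con} for all $R$ with $\|R\|\le3/2$, provided that $m$ exceeds a threshold depending only on $n$ (see Theorem \ref{thmG} below). We have not been able to remove either restriction, and our threshold is not explicit.

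The main step is the following sharp form of (\ref{pol}) (see Theorem \ref{thmP} below). If $v_1,\dots,v_n$ span $\mathbb{R}^d$ and their Gram matrix has norm at most $3/2$, then
\begin{equation}\label{mainP}
\max_{|u|=1}\prod_{j=1}^n|\langle v_j,u\rangle|\ge\Big(\frac{3\sqrt3}{4}\Big)^{n-d}n^{-n/2},
\end{equation}
with equality exactly for equilateral families. The hypothesis holds, for instance, for every unit-norm tight frame with $n\le3d/2$.

The closest earlier result concerns sums. Jiang et al.\ \cite{JLP} proved that any $n$ unit vectors in $\mathbb{R}^d$ have a signed sum of length at least $\sqrt{2n-d}$; see Pinasco \cite{P1} for $n=d+1$. Longest signed sums, which go back to Bang \cite{Ba}, have also been used as test points in (\ref{pol}), but they fail in high dimensions (see \cite{MM,P2}). We apply Bang's argument to a weighted resolvent of the Gram matrix instead. The resolvent penalizes large factors, and the weights are chosen so that the estimate is exact both for a single vector and for $T$. The results of \cite{MO,OG} are not used.

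Section 2 contains preliminary results. We prove (\ref{mainP}) in Section 3 and the corresponding case of (\ref{main}) in Section 4. In Section 5, we return to three variables in a plane and prove \cite[Conjecture 3.2]{RS} in full (see Theorem \ref{thmC} below).

\section{Preliminary results}

Throughout, Gaussian variables have positive variance. We regard a family of unit vectors $V=(v_1,\dots,v_n)$ in $\mathbb{R}^d$ as a $d\times n$ matrix, and write $R=V^{\top}V=(\rho_{jl})$. Define
$$
P_V(z)=\prod_{j=1}^n\langle v_j,z\rangle,\qquad \|P_V\|=\max_{|u|=1}|P_V(u)|,\qquad L(V)=\log\big(n^n\|P_V\|^2\big),
$$
and put $\lambda=\log(27/16)$. Inequality (\ref{mainP}) reads $L(V)\ge\lambda(n-d)$.

\begin{lem}\label{lem1}
(i) $L(V)=\max_z\mathcal{E}_V(z)$, where $\mathcal{E}_V(z)=\log P_V(z)^2-|z|^2+n$.

\noindent(ii) If $R$ is equilateral of rank $d$, then $L(V)=\lambda(n-d)$, and equality holds in (\ref{main}) for every $m$.
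\end{lem}

\pf On each ray, $\mathcal{E}_V$ is largest at $|z|^2=n$. This gives (i), and shows that $L$ is additive over orthogonal sums.

For (ii), it suffices to consider $R=T$. In suitable polar coordinates, $P_V=\frac14r^3\cos3\theta$, so $L(V)=\lambda$. The product moment is
$$
4^{-2m}\cdot2^{3m}(3m)!\cdot4^{-m}\binom{2m}{m}=C_m((2m-1)!!)^3.
$$
\epf

Applied to $A=R-I$, the next lemma gives the signed-sum bound of \cite{JLP}. A semidefinite analogue appears in \cite{RT}. We need the statement for general matrices, so we include a proof. It is a partial coloring argument of the kind used in discrepancy theory.

\begin{lem}\label{lem2}
Let $A$ be a real symmetric matrix with zero diagonal, and let $0\preceq Y\preceq I$. Then
$$
\max_{\eps\in\{-1,1\}^n}\eps^{\top}A\eps\ge\tr(AY).
$$
\end{lem}

\pf Let $\alpha_1\ge\dots\ge\alpha_r>0$ be the positive eigenvalues of $A$. We have $\tr(AY)\le\sum_i\alpha_i$. Since $x^{\top}Ax$ is affine in each coordinate, its maximum over $[-1,1]^n$ is attained at a vertex.

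We construct random points $x_0=0,x_1,\dots,x_r$ of the cube such that $x_i$ has $i$ marked coordinates, all equal to $\pm1$. Given $x_{i-1}$, choose a unit vector $w$ in the span of the first $i$ eigenvectors which vanishes on the $i-1$ marked coordinates. The line $x_{i-1}+\mathbb{R}w$ meets the cube in a segment, possibly a point. Let $x_i$ be a random endpoint of this segment with conditional mean $x_{i-1}$. Some coordinate of $x_i$ at which $w$ is nonzero equals $\pm1$, and we mark it.

Put $\Delta_i=E|x_i|^2-E|x_{i-1}|^2$. The increments are conditionally centered and $w^{\top}Aw\ge\alpha_i$, so
$$
E[x_i^{\top}Ax_i]-E[x_{i-1}^{\top}Ax_{i-1}]\ge\alpha_i\Delta_i.
$$
Also $\Delta_1+\dots+\Delta_i=E|x_i|^2\ge i$. Summation by parts gives $E[x_r^{\top}Ax_r]\ge\sum_i\alpha_i$.\epf

We use Bang's lemma \cite{Ba} in the following form.

\begin{lem}\label{lem3}
Let $\gamma>0$, $M=R(I+\gamma R)^{-1}$, and $B={\rm diag}(b_1',\dots,b_n')$ with all $b_j'>0$. Let $\eps\in\{-1,1\}^n$ maximize $\eps^{\top}BMB\eps$, and put $y_j=\eps_j(MB\eps)_j$. Then $y_j\ge b_j'M_{jj}>0$ for every $j$, and
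$$
L(V)\ge\sum_{j=1}^n\big(2\log y_j+\gamma y_j^2-b_j'y_j+1\big).
$$
\end{lem}

\pf Changing the sign of $\eps_j$ cannot increase the quadratic form. Hence $\eps_j(BMB\eps)_j\ge(BMB)_{jj}$, which is the first assertion.

Take $z=V(I+\gamma R)^{-1}B\eps$. Then $|\langle v_j,z\rangle|=y_j$. Since $R(I+\gamma R)^{-2}=M-\gamma M^2$, we have $|z|^2=\sum_j(b_j'y_j-\gamma y_j^2)$. Now apply Lemma \ref{lem1}(i).\epf

\section{Polarization inequality for linearly dependent vectors}

We first fix the parameters in Lemma \ref{lem3}. The subscript $0$ refers to a single vector and the subscript $1$ to the matrix $T$. Define
\begin{align*}
\gamma&=\tfrac43(2\log2-1)\approx0.51506,& \mu&=(2+6\gamma)/\sqrt3\approx2.93892,\\
s_0&=1/(1+\gamma)\approx0.66004,& s_1&=1/(1+\tfrac32\gamma)\approx0.56415,\\
b_0&=1/s_0\approx1.51506,& b_1&=\sqrt3/(2s_1)\approx1.53511,\\
\kappa&=\mu/b_1\approx1.91447,& \sigma&=\kappa-1.
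\end{align*}
Recall that $\lambda\approx0.52325$. Put
$$
f(y)=2\log y+\gamma y^2,\qquad g(y)=f(y)-\mu y.
$$
The constants $\gamma$ and $\mu$ are chosen so that
\begin{equation}\label{tang}
g(\sqrt3/2)=g(\sqrt3)=:g_1,\qquad g'(\sqrt3)=0.
\end{equation}
Let $b$ and $\psi$ be the affine functions on $[s_1,s_0]$ with
$$
b(s_1)=b_1,\quad b(s_0)=b_0,\qquad \psi(s_1)=g_1,\quad\psi(s_0)=\gamma-\kappa b_0.
$$
The slope of $b$, denoted by $\dot b$, satisfies $-0.21<\dot b<-0.209$.

\begin{lem}\label{lem4}
If $s\in[s_1,s_0]$ and $y\ge sb(s)$, then
\begin{equation}\label{point}
f(y)-\kappa b(s)y\ge\psi(s).
\end{equation}
For $s=s_1$, equality holds only if $y\in\{\sqrt3/2,\sqrt3\}$.
\end{lem}

\pf The left side is $g(y)+\eta(s)y$, where $\eta(s)=\kappa(b_1-b(s))\in[0,0.0384]$. The function $g''(y)=2\gamma-2/y^2$ is increasing and concave. It vanishes at $y_0=\gamma^{-1/2}\in(1,\sqrt3)$, and $g''(\sqrt3)>0.36$.

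First let $y\ge y_0$. We claim that
\begin{equation}\label{quad}
g(y)\ge g_1+0.12(y-\sqrt3)^2.
\end{equation}
For $y\ge\sqrt3$, this follows from (\ref{tang}) and the monotonicity of $g''$. For $y<\sqrt3$, concavity gives $g''(\xi)\ge0.36(\xi-y)/(\sqrt3-y)$ on $[y,\sqrt3]$. Inserting this in $g(y)-g_1=\int_y^{\sqrt3}(\xi-y)g''(\xi)\,d\xi$ proves the claim. Consequently,
$$
g(y)+\eta y\ge g_1+\sqrt3\,\eta-\frac{\eta^2}{0.48}\ge g_1+1.65\,\eta.
$$
The last expression is affine in $s$ and equals $\psi$ at $s_1$. At $s_0$ it exceeds $\psi(s_0)=g(1)+\eta(s_0)$, because
$$
g(1)-g_1<0.023<0.024<0.65\,\eta(s_0).
$$
Thus (\ref{point}) holds for $y\ge y_0$.

On $[sb(s),y_0]$, the left side of (\ref{point}) is concave in $y$. So it remains to consider $y=a(s):=sb(s)$. We have $a'\ge1.37$, $a''=2\dot b$, $a(s_1)=\sqrt3/2$ and $a(s_0)=1$. On $[\sqrt3/2,1]$, we have $f''\le-0.96$ and $f'\ge3$. Hence $\phi(s)=f(a(s))-\kappa sb(s)^2$ satisfies
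\begin{align*}
\phi''&=f''(a)\,a'^2+2\dot b\,f'(a)-\kappa(4b\dot b+2s\dot b^2)\\
&\le-0.96\cdot1.37^2-2\cdot0.209\cdot3+1.915\cdot4\cdot1.536\cdot0.21<0.
\end{align*}
Since $\phi=\psi$ at both endpoints, $\phi\ge\psi$.

The assertion on equality follows from (\ref{quad}) and the concavity of $g$ on $[\sqrt3/2,y_0]$.\epf

For $s\in[s_1,s_0]$, define
$$
q(s)=\frac{1-(1+\gamma)s}{\gamma},\qquad p(s)=1-\frac{\gamma s}{1-s},\qquad u(s)=s+\frac5{12}q(s)+\frac38sp(s).
$$

\begin{lem}\label{lem5}
For $s\in[s_1,s_0]$,
$$
H(s):=\psi(s)+1+\sigma b(s)^2u(s)-\lambda p(s)\ge\tfrac12(s-s_1)(s_0-s).
$$
\end{lem}

\pf It suffices to show that $H$ vanishes at both endpoints and $H''\le-1$.

At $s_0$ we have $p=q=0$, so $H(s_0)=\gamma+1-b_0=0$. At $s_1$ we have $p=1/3$, $q=s_1/2$ and $u=4s_1/3$. Using $s_1b_1^2=\frac34(1+\frac32\gamma)$ and $\kappa s_1b_1^2=1+3\gamma$, we get
$$
H(s_1)=\log\tfrac34+\tfrac13+\tfrac\gamma4-\tfrac\lambda3=\log\tfrac34+\tfrac13\log4-\tfrac\lambda3=0.
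$$

Since $sp=p-\gamma q$, we have $u=s+(\frac5{12}-\frac38\gamma)q+\frac38p$. Also $p'=-\gamma(1-s)^{-2}$ and $p''=-2\gamma(1-s)^{-3}$. On $[s_1,s_0]$, this gives
$$
-1.33\le u'<0,\qquad u\le0.76,\qquad p''\le-12.4,\qquad \tfrac38\sigma b^2-\lambda\ge0.26.
$$
Therefore,
\begin{align*}
H''&=\big(\tfrac38\sigma b^2-\lambda\big)p''+4\sigma b\dot b\,u'+2\sigma\dot b^2u\\
&\le-0.26\cdot12.4+4\cdot0.915\cdot1.536\cdot0.21\cdot1.33+0.07<-1.
\end{align*}
\epf

\begin{thm}\label{thmP}
Let $v_1,\dots,v_n$ be unit vectors spanning $\mathbb{R}^d$ whose Gram matrix satisfies $\|R\|\le3/2$. Then (\ref{mainP}) holds. The equality holds if and only if $R$ is equilateral.
\end{thm}

\pf Let $M=R(I+\gamma R)^{-1}$. To distinguish it from the constants $s_0,s_1$, denote the $j$th diagonal entry of $M$ by $\tau_j$.

\medskip
\noindent{\it Step 1.}\ \ Let $\nu_j$ be the probability measure on $[0,3/2]$ defined by $\int h\,d\nu_j=h(R)_{jj}$, and put $\pi_j=\nu_j(\{0\})$. Each $\nu_j$ has mean $1$, and $\sum_j\pi_j=n-d$. Moreover,
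\begin{equation}\label{var}
\sum_{l\ne j}h(R)_{jl}^2={\rm Var}_{\nu_j}(h).
\end{equation}

On $[0,3/2]$, we have
$$
s_1r\le\frac{r}{1+\gamma r}=s_0+s_0^2(r-1)-\gamma s_0^2\,\frac{(r-1)^2}{1+\gamma r}.
$$
Integration shows that $s_1\le\tau_j\le s_0$. Further, $\tau_j=s_0$ only if $\nu_j$ is concentrated at $1$, and $\tau_j=s_1$ only if $\nu_j$ is supported by $\{0,3/2\}$. Since $1+\gamma r\le1/s_1$, we also get
\begin{equation}\label{second}
\int(r-1)^2\,d\nu_j\le\frac{s_0-\tau_j}{\gamma s_0^2s_1}\le8(s_0-\tau_j).
\end{equation}
Finally, Jensen's inequality on $(0,3/2]$ gives $\tau_j\le(1-\pi_j)/(1-\pi_j+\gamma)$, that is,
\begin{equation}\label{pi}
\pi_j\le p(\tau_j).
\end{equation}

\noindent{\it Step 2.}\ \ Put $\beta_j=b(\tau_j)$ and $B={\rm diag}(\beta_j)$. Let $\eps$ be any maximizer in Lemma \ref{lem3}, with corresponding numbers $y_j$. By Lemmas \ref{lem3} and \ref{lem4},
\begin{equation}\label{eval}
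L(V)\ge\sum_j(\psi(\tau_j)+1)+\sigma\sum_j\beta_jy_j.
\end{equation}
The last sum is $\max_\eps\eps^{\top}BMB\eps$, which we now bound from below.

Let $Q$ be the orthogonal projection onto the range of $R$, and put
$$
Y=\tfrac5{12}R+\tfrac38Q.
$$
Since $\|R\|\le3/2$, we have $0\preceq Y\preceq I$. Apply Lemma \ref{lem2} to the off-diagonal part of $BMB$, and write $2\beta_j\beta_l=\beta_j^2+\beta_l^2-(\beta_j-\beta_l)^2$. We obtain
$$
\sum_j\beta_jy_j\ge\sum_j\beta_j^2\big[\tau_j+(MY)_{jj}-\tau_jY_{jj}\big]-\frac12\sum_{j\ne l}(\beta_j-\beta_l)^2M_{jl}Y_{jl}.
$$
From $MR=(R-M)/\gamma$, $MQ=M$ and $Q_{jj}=1-\pi_j$, it follows that
$$
(MY)_{jj}-\tau_jY_{jj}=\tfrac5{12}q(\tau_j)+\tfrac38\tau_j\pi_j.
$$

Each of $M$ and $Y$ has the form $h(R)$ with $|h(r)-h(1)|\le|r-1|$. By (\ref{var}), (\ref{second}) and the Cauchy-Schwarz inequality,
$$
\sum_{l\ne j}|M_{jl}Y_{jl}|\le8(s_0-\tau_j).
$$
Put $e_j=(\tau_j-s_1)(s_0-\tau_j)$. Since $\frac12(\beta_j-\beta_l)^2\le(b_1-\beta_j)^2+(b_1-\beta_l)^2$ and $s_0-s_1<0.096$,
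$$
\frac12\sum_{j\ne l}(\beta_j-\beta_l)^2|M_{jl}Y_{jl}|\le16\dot b^2\sum_j(\tau_j-s_1)e_j\le0.07\sum_je_j.
$$
Hence
\begin{equation}\label{gain}
\sum_j\beta_jy_j\ge\sum_j\beta_j^2\big[\tau_j+\tfrac5{12}q(\tau_j)+\tfrac38\tau_j\pi_j\big]-0.07\sum_je_j.
\end{equation}

\noindent{\it Step 3.}\ \ Insert (\ref{gain}) in (\ref{eval}) and subtract $\lambda(n-d)=\lambda\sum_j\pi_j$. The coefficient of $\pi_j$ in the resulting bound is $\frac38\sigma\tau_j\beta_j^2-\lambda$. The function $sb(s)^2$ is increasing, so this coefficient is at most
$$
\tfrac38\sigma b_0-\lambda<0.520-\lambda<0.
$$
By (\ref{pi}), we may therefore replace $\pi_j$ by $p(\tau_j)$. Lemma \ref{lem5} then yields
\begin{equation}\label{final}
L(V)-\lambda(n-d)\ge\sum_j\big(H(\tau_j)-0.07e_j\big)\ge0.4\sum_je_j\ge0.
\end{equation}
This proves (\ref{mainP}).

\medskip
\noindent{\it Step 4.}\ \ Equilateral families give equality by Lemma \ref{lem1}. Conversely, suppose that equality holds. By (\ref{final}), each $\tau_j$ is $s_0$ or $s_1$. In the first case, $v_j$ is orthogonal to all the other vectors, and deleting it changes neither $L(V)$ nor $n-d$. So we may assume that $\tau_j=s_1$ for all $j$. Then
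$$
R^2=\tfrac32R,\qquad n=3k\ \text{ with }k=n-d,\qquad\sum_{l\ne j}\rho_{jl}^2=\tfrac12.
$$
Also $M=s_1R$ and $y_j=\frac{\sqrt3}2(1+h_j)$, where $h_j=\sum_{l\ne j}\eps_j\eps_l\rho_{jl}$.

For every maximizer $\eps$, equality must hold in (\ref{eval}) and (\ref{gain}). By Lemma \ref{lem4}, the first equality gives $h_j\in\{0,1\}$ for all $j$. The second gives $\sum_jh_j=k$.

Fix a maximizer and one of the $2k$ indices $i$ with $h_i=0$. Changing the sign of $\eps_i$ gives another maximizer, and changes $h_l$ by $\pm2\rho_{il}$ for $l\ne i$. Thus $\rho_{il}\in\{0,\pm\frac12\}$, and exactly two of these entries, say $\rho_{ij}$ and $\rho_{il}$, are nonzero. After sign changes, both equal $-\frac12$.

The vector $w$ with $w_i=1$, $w_j=-1$ and all other entries zero satisfies $w^{\top}Rw=\frac32|w|^2$. Hence $Rw=\frac32w$, and its $l$th coordinate gives $\rho_{jl}=-\frac12$. The three rows $i,j,l$ can have no other nonzero off-diagonal entries, so they form a direct summand equal to $T$.

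On such a summand, a maximizer has exactly two indices with $h=0$. There are therefore $k$ such summands, and they cover all $3k$ indices.\epf

\section{Proof of the sharp GPI for large $m$}

A limit as $m\to\infty$ only sees the exponential rate of the constant. To obtain the exact constant $C_m^{\,n-d}$, we combine the uniqueness in Theorem \ref{thmP} with a local analysis at distance of order $1/m$ from an equilateral family.

\begin{thm}\label{thmG}
For each $n\ge3$ there exists $m_0(n)$ with the following property. Let $m\ge m_0(n)$, and let $(X_1,\dots,X_n)$ be a centered Gaussian vector whose correlation matrix $R$ has rank $d$ and satisfies $\|R\|\le3/2$. Then (\ref{main}) holds. The equality holds if and only if $R$ is equilateral.
\end{thm}

\pf Since $n=\tr R\le3d/2$, an equilateral family $V_0$ of $n$ vectors spanning $\mathbb{R}^d$ exists. We may fix $d$ and write $X_j=\langle v_j,G\rangle$, where $G$ is a standard Gaussian vector in $\mathbb{R}^d$. Then
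$$
E\Big[\prod_jX_j^{2m}\Big]=E[|G|^{2mn}]\,I_m(V),\qquad I_m(V)=\int_{S^{d-1}}P_V(u)^{2m}\,du,
$$
where $du$ is normalized surface measure.

Let $\mathcal{X}$ be the compact set of all families of $n$ unit vectors in $\mathbb{R}^d$ with $\|R\|\le3/2$. By Theorem \ref{thmP}, applied in the span of each family, the minimizers of $L$ on $\mathcal{X}$ are exactly the equilateral families of rank $d$. By Lemma \ref{lem1}(ii), it suffices to show that, for large $m$, every other $V\in\mathcal{X}$ satisfies $I_m(V)>I_m(V_0)$. All constants below depend only on $n$ and $d$.

\medskip
\noindent{\it Step 1.}\ \ On a great circle, $P_V$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality, $|P_V|\ge(1-n^2\theta^2/2)\|P_V\|$ at angular distance $\theta$ from a maximum point. Integrating over $\theta\le1/(n\sqrt m)$ gives
$$
I_m(V)\ge A_1m^{-(d-1)/2}\|P_V\|^{2m}
$$
with $A_1>0$. The Hessian of $\mathcal{E}_{V_0}$ is negative definite wherever it is defined, so the maxima of $P_{V_0}^2$ on the sphere are nondegenerate. Laplace's method gives
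$$
I_m(V_0)\le A_2m^{-(d-1)/2}\|P_{V_0}\|^{2m}.
$$
Hence there is a constant $K$ such that $I_m(V)>I_m(V_0)$ unless
\begin{equation}\label{near}
L(V)-L(V_0)\le K/m.
\end{equation}
By compactness, for large $m$ the families satisfying (\ref{near}) lie in any prescribed neighborhood of the set of minimizers. Using orthogonal maps, reordering and sign changes, we may assume that $V$ is close to $V_0$.

\medskip
\noindent{\it Step 2.}\ \ Now let $v_j$ denote the vectors of $V_0$, with signs chosen so that each triple sums to zero. Let $\mathcal{T}$ be the space of all $\delta=(\delta_1,\dots,\delta_n)$ with $\delta_j\perp v_j$ which are orthogonal to every infinitesimal rotation $(Sv_1,\dots,Sv_n)$, $S^{\top}=-S$. By the inverse function theorem, each family near $V_0$ is a rotation of
$$
V(\delta)=\big((v_j+\delta_j)(1+|\delta_j|^2)^{-1/2}\big)_{j\le n}
$$
for some small $\delta\in\mathcal{T}$.

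Let $\mathcal{Z}$ be the finite set of maximum points of $\mathcal{E}_{V_0}$. For $z\in\mathcal{Z}$, put $t_j=1/\langle v_j,z\rangle$. Stationarity gives $z=\sum_jt_jv_j$. The differential of $\log|P_{V(\delta)}(z)|$ at $\delta=0$ is therefore
$$
\ell_z(\delta)=\sum_jt_j\langle\delta_j,z\rangle=\sum_{j<l}\dot\rho_{jl}t_jt_l,\qquad\dot\rho_{jl}=\langle\delta_j,v_l\rangle+\langle v_j,\delta_l\rangle.
$$

Choose $z$ uniformly from $\mathcal{Z}$. The parts of $t$ belonging to different orthogonal blocks are independent and symmetric. On a single vector, $t_j=\pm1$. On a triple, $t$ is a uniformly chosen permutation of $\pm(2,2,-1)/\sqrt3$. It follows that $E[tt^{\top}]=I$ and $E[\ell_z(\delta)]=0$.

We claim that if $\ell_z(\delta)=0$ for all $z\in\mathcal{Z}$, then $\delta=0$. Changing the signs of whole blocks isolates the term of $\ell_z$ that joins two given blocks. Since $E[tt^{\top}]=I$, we get $\dot\rho_{jl}=0$ whenever $j,l$ lie in different blocks.

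The remaining terms are independent and centered, so each of them vanishes. On a triple $\{1,2,3\}$, this gives $2\dot\rho_{12}=\dot\rho_{13}+\dot\rho_{23}$ and its permutations, so the three numbers are equal. Their sum is $\langle\delta_1+\delta_2+\delta_3,v_1+v_2+v_3\rangle=0$, so they vanish.

Thus $V_0^{\top}\delta+\delta^{\top}V_0=0$. As $V_0$ spans $\mathbb{R}^d$, this forces $\delta=SV_0$ with $S^{\top}=-S$. Hence $\delta=0$, and the claim follows.

Consequently, $\max_z\ell_z(\delta)\ge c|\delta|$ on $\mathcal{T}$ for some $c>0$. For small $\delta$,
$$
L(V(\delta))\ge\max_{z\in\mathcal{Z}}\mathcal{E}_{V(\delta)}(z)\ge L(V_0)+c|\delta|.
$$
By (\ref{near}), it remains to consider $|\delta|\le K/(cm)$.

\medskip
\noindent{\it Step 3.}\ \ Define
$$
\Phi_m(\delta)=\frac{I_m(V(\delta/2m))}{I_m(V_0)},\qquad\Phi(\delta)=\frac1{|\mathcal{Z}|}\sum_{z\in\mathcal{Z}}e^{\ell_z(\delta)}.
$$
For large $m$, $\Phi_m$ extends holomorphically to any given bounded subset of the complexification of $\mathcal{T}$. On such a subset, $P_{V(\delta/2m)}=P_{V_0}+O(1/m)$ uniformly on the sphere. So the complement of a neighborhood of the maximum points contributes an exponentially small amount to $\Phi_m$. Inside a small such neighborhood,
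$$
\Big(\frac{P_{V(\delta/2m)}(u)}{P_{V_0}(u)}\Big)^{2m}\longrightarrow\exp\Big(\sum_j\frac{\langle\delta_j,u\rangle}{\langle v_j,u\rangle}\Big)
$$
uniformly. The reflections in the hyperplanes $v_j^{\perp}$ preserve $P_{V_0}^2$, and the group they generate permutes the maximum points transitively. Hence $\Phi_m\to\Phi$ locally uniformly. By Cauchy's estimates, the Hessians also converge locally uniformly.

By Step 2, the Hessian of $\Phi$ is positive definite at every real $\delta$. Thus $\Phi_m$ is strictly convex on the ball $|\delta|\le2K/c$ for large $m$.

Finally, the reflection in $v_j^{\perp}$ changes the sign of $\langle\delta_j,u\rangle/\langle v_j,u\rangle$ and preserves $P_{V_0}^{2m}$. This gives $\nabla\Phi_m(0)=0$. Therefore $\Phi_m(\delta)>\Phi_m(0)=1$ for $0<|\delta|\le2K/c$, as required.\epf

\section{Proof of the combinatorial inequality conjecture}

Let $m,k\in\mathbb{N}$; these are $m_2,m_3$ in the notation of \cite{RS}. Let $U=(U_1,U_2)^{\top}$ be a standard Gaussian vector. For $x\ge0$, define
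$$
W=\frac{(\sqrt x\,U_1+U_2)^{2m}U_1^{2k}}{(2m-1)!!\,(2k-1)!!},\qquad D(x)=\det\big(E[WUU^{\top}]-(1+x)^mI\big).
$$
The improved Cauchy-Schwarz inequality of \cite{RS} is equivalent to $D(x)>0$. The function $D$ is a polynomial. Up to a common positive factor, its coefficients are the numbers $c_p^{m,k}$ of \cite[Section 3]{RS}.

In \cite[Conjecture 3.2]{RS}, these coefficients are conjectured to be positive for $3\le p\le2m-1$, and this is verified there for $m=2,3$. The inequality $D(x)>0$ was later obtained by another method in \cite{RS2}.

\begin{thm}\label{thmC}
For all $m,k\in\mathbb{N}$ and $2\le p\le2m$, the coefficient of $x^p$ in $D(x)$ is at least $4mk\binom{2m}{p}$. In particular, \cite[Conjecture 3.2]{RS} is true.
\end{thm}

\pf Put $N=m+k$, $z=x/(1+x)$ and $w(x)=E[W]$. By the bivariate moment formula (cf.\ \cite[(2.1)]{RS2}), $w(x)=(1+x)^mF(z)$, where
$$
F(z)={}_2F_1(-m,-k;\tfrac12;z)=\sum_iF_iz^i,\qquad F_i=\frac{4^i\,m^{\underline i}\,k^{\underline i}}{(2i)!},
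$$
and $m^{\underline i}=m(m-1)\cdots(m-i+1)$. Gaussian integration by parts gives
\begin{gather*}
E[WU_1^2]=(2k+1)w+2xw',\qquad E[WU_2^2]=(2m+1)w-2xw',\\
E[WU_1U_2]=2\sqrt x\,w'.
\end{gather*}
Using $xw'=(1+x)^m[mzF+z(1-z)F']$, we find that
\begin{equation}\label{D}
\frac{D(x)}{(1+x)^{2m}}=(1-z)J+(2N+1)F^2-2(N+1)F+1=:\sum_ld_lz^l,
\end{equation}
where
$$
J=4mkF^2-4NzFF'-4z(1-z)F'^2=:\sum_lJ_lz^l.
$$
The hypergeometric equation $z(1-z)F''+(\frac12+(N-1)z)F'=mkF$ yields
$$
J'=4N(zF'^2-FF'-zFF'').
$$
Hence $J_0=4mk$ and
$$
J_l=-\frac{2N}{l}\sum_{i+j=l}(i-j)^2F_iF_j\le0,\qquad l\ge1.
$$

Fix $l\ge2$ and write $S_l=\sum_{i+j=l}F_iF_j$. For $i+j=l$, the product $F_iF_j$ equals $\binom{2l}{2i}$ times a nonnegative, nonincreasing function of $|i-j|$. The mean of $(i-j)^2$ with respect to the weights $\binom{2l}{2i}$ is $l/2$. By Chebyshev's sum inequality, its mean with respect to the weights $F_iF_j$ is at most $l/2$. So $J_l\ge-NS_l$, and (\ref{D}) gives
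$$
d_l=J_l-J_{l-1}+(2N+1)S_l-2(N+1)F_l\ge(N+1)(S_l-2F_l)\ge0.
$$

From $F_1=2mk$ and $F_2=\frac23mk(m-1)(k-1)$, we compute
$$
d_0=4mk,\qquad d_1=-4mk(N+1),\qquad d_2=4mk(N+1)(mk+N).
$$
The coefficient of $x^p$ in $D$ is $\sum_{l\le p}d_l\binom{2m-l}{p-l}$. Discarding the terms with $l\ge3$, we see that it is at least
$$
4mk\binom{2m}{p}\left[1+\frac{(N+1)p}{2m}\left(\frac{(mk+N)(p-1)}{2m-1}-1\right)\right].
$$
Since $mk+N>2m-1$ and $p\ge2$, the expression in square brackets exceeds $1$.\epf

\end{document}
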